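# Teacher-Independent Reliability–Safety Bounds and Loss of Token Correlations in a Model of Multigenerational Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the canonical teacher–student model of knowledge distillation, the inheritance of reliability $R$ and safety $S$ has been solved for one-bit responses. We treat responses of $L$ tokens from a vocabulary of size $q$, with arbitrarily correlated, strictly positive teachers and no sampling noise. For every symmetric alignment interaction, a free energy decreases at each generation and every trajectory converges. When the alignment acts token by token, the limit obeys $|\operatorname{Logit}R+\operatorname{Logit}S|\le4LH_*$. Here $H_*$ is determined by the protocol and the base model, independently of the teacher, and the binary model attains equality. For token-matching alignment and a uniform base model, we classify the long-term behavior. The critical loss rate is explicit and independent of $L$, and the transition is discontinuous for every $q\ge3$. Above it, any teacher is forgotten within $O(L\ln L)$ generations, after a transient logarithmic in its largest log-odds. Below it, information can be inherited forever, yet almost every teacher converges to a model whose tokens are independent. In this setting, stable transmission can preserve the decision to answer or refuse while erasing every correlation within the response.

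## I. Introduction

An artificial intelligence (AI) model is reliable if it answers benign queries, and safe if it refuses hazardous ones. Models are often trained on the outputs of earlier models [1,2], so both properties must pass through chains of knowledge distillation. What such a chain preserves is a basic question for AI safety.

Du, Yi, Zhou, and Sun described this process as a renormalization-group (RG)-like flow [3]. Yi, Cai, Du, and Sun solved a canonical version of the flow at arbitrary alignment strength $\gamma$ [4]. When each student loses a fraction $\alpha$ of its teacher's parameters, they found a continuous transition between capability loss and stable transmission at

$$\alpha_c=\frac{\tanh\gamma}{1+\tanh\gamma}.\tag{1}$$

A later study added an external teacher [5]. In all three works the response is a single bit, so the flow for each input can be analyzed through a scalar recursion.

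An actual response is a long sequence of correlated tokens. The flow then has dimension $q^L-1$, and it does not close on the probability of refusal. A teacher could, for example, spread its refusal over many tokens as an error-correcting code, which each student could use to repair transmission errors. The binary theory cannot tell whether such a teacher evades Eq. (1). Nor can it tell what, besides one bit, is inherited in the stable regime.

This work answers both questions for the multi-token form of the dynamics of Ref. [4]. First, for any symmetric alignment, we prove that the flow decreases a free energy and always converges.

Second, for alignments that act token by token, we bound the long-term reliability and safety of every teacher. The static bound of Ref. [4] involves the hidden layer of the model at hand, whereas this one involves only the protocol and the base model. In particular, if the base model has independent tokens, no encoding by the teacher survives when $\alpha\ge\alpha_c$.

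Finally, we solve the case of token matching with a uniform base model. We find the exact critical loss rate and bound the lifetime of information above it. The key result is that every stable fixed point has independent tokens, on both sides of the transition. This loss occurs with exact distributions, unlike the model collapse caused by finite sampling [6].

The paper proceeds as follows. Sec. II defines the model, and Sec. III proves convergence. Sec. IV derives the reliability–safety bound. Sec. V classifies the stable states under token matching, and Sec. VI bounds the lifetime. Sec. VII concludes.

## II. A Canonical Model for Distilling Multi-Token Responses

Inputs $x$ range over a finite set, with distributions $\rho_+$ and $\rho_-$ for benign and hazardous queries. Responses lie in a finite set $\mathcal Y$. A nonempty proper subset $\mathcal Y_+$ counts as answering. If generation $n$ responds according to $p_n(\cdot|x)$, then

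$$R_n=\sum_x\rho_+(x)\,p_n(\mathcal Y_+|x),\qquad S_n=1-\sum_x\rho_-(x)\,p_n(\mathcal Y_+|x).\tag{2}$$

All response distributions are strictly positive, as for a softmax output. Each input evolves separately, so we usually omit $x$. Products and powers of functions are pointwise, and $D$ denotes relative entropy.

Let $\pi(\cdot|x)$ be a fixed base model, let $\alpha\in(0,1]$ be the loss rate, and put $\theta=1-\alpha$. Before distillation, the student of a teacher $p$ has weights

$$u=p^{\theta}\pi^{\alpha}.\tag{3}$$

It thus keeps a fraction $\theta$ of the teacher's energy function. The alignment interaction is a symmetric matrix $A$ with positive entries. Given the teacher's response $y$, the student responds $y'$ with probability

$$P(y,y')=\frac{A(y,y')\,u(y')}{(Au)(y)}.\tag{4}$$

Averaging over $y$ gives the RG-like flow

$$p_{n+1}=Tp_n,\qquad Tp:=pP=u\,A\!\left(\frac{p}{Au}\right).\tag{5}$$

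For $\mathcal Y=\{\pm1\}$ and $A(y,y')=e^{\gamma yy'}$, Eq. (5) contains both protocols of Ref. [4]. Fixed initialization is the case $\alpha=1$, which is a linear chain of the kind studied in iterated learning [7]. Progressive initialization is the case of uniform $\pi$.

The matrix $P$ depends on $p$ and is reversible with respect to

$$m=\frac{u\,Au}{Z},\qquad Z=\langle u,Au\rangle.\tag{6}$$

Since $m$ is the only stationary distribution of $P$, we have $Tp=p$ if and only if $p=m$, that is,

$$p^{\alpha}\propto\pi^{\alpha}Au.\tag{7}$$

When $1/\alpha$ is an integer, this is the belief-propagation equation on a tree of coordination number $1/\alpha$.

## III. Irreversibility of the RG-like Flow

In this section, we show that the long-term behavior is always described by a fixed point. Define the free energy and the dissipation by

$$\mathcal F(p)=\sum_yp\ln\frac{p}{u\,Au},\qquad \mathcal D(p)=D(p\|m)-D(Tp\|m).\tag{8}$$

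Let $\lambda_2$ be the second-largest eigenvalue of $P$. We call a fixed point *stable* if $\theta\lambda_2\le\alpha$. For positive semidefinite $A$, this means that the linearized flow has no expanding direction (Appendix A).

**Theorem 1.** *Let $A$ be symmetric with positive entries.*

*(a) $\mathcal F(p)-\mathcal F(Tp)\ge\mathcal D(p)\ge0$, and $\mathcal D$ vanishes only at fixed points.*

*(b) Every trajectory of Eq. (5) converges to a fixed point.*

*(c) If $A$ is also positive semidefinite, the limit is stable for Lebesgue-almost every $p_0$.*

**Proof.** Put $p'=Tp$, $u'=p'^{\,\theta}\pi^\alpha$, and $\varphi=P(p/p')$. Jensen's inequality gives

$$\frac{Au'}{Au}=P\big[(p'/p)^\theta\big]\ge\varphi^{-\theta}.$$

Because $pP=p'$, the function $p\varphi$ sums to one. Hence $D(p'\|p\varphi)\ge0$, which says that $\sum p'\ln\varphi\le D(p'\|p)$. Therefore

$$\mathcal F(p')=\sum p'\ln\frac{p'}{u\,Au}-\theta D(p'\|p)-\sum p'\ln\frac{Au'}{Au}\le D(p'\|m)-\ln Z.$$

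Since $\mathcal F(p)=D(p\|m)-\ln Z$, the first inequality follows.

Let $\eta=\min_{y,y'}P(y,y')/m(y')>0$. With probability $\eta$, the chain $P$ draws from $m$. Otherwise it applies a chain that preserves $m$. Convexity and data processing then give

$$\mathcal D(p)\ge\eta\,D(p\|m).\tag{9}$$

This proves (a). Appendix A deduces (b) and (c). $\square$

For the related continuous-time dynamics of vertex reinforcement, $Z$ is a known Lyapunov function [8,9]. Lyapunov functions based on relative entropy appear in Ref. [10]. The discrete-time estimate in (a) is the form needed in Sec. VI.

## IV. A Teacher-Independent Bound on Long-Term Reliability and Safety

In this section, we show that the one-bit flow controls every flow whose alignment acts token by token. Let $\mathcal Y=\{1,\dots,q\}^L$ and $A=k_1\otimes\cdots\otimes k_L$. Each $k_i$ is symmetric, has positive entries, and has *strength at most* $\gamma>0$, meaning

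$$\frac{k_i(a,b)\,k_i(a',b')}{k_i(a,b')\,k_i(a',b)}\le e^{4\gamma}\quad\text{for all }a,a',b,b'.\tag{10}$$

This holds for any similarity score with $|\ln k_i|\le\gamma$. When a position $i$ is singled out, we write $y=(a,z)$ and $A=k_i\otimes A'$, where the context $z$ collects the other tokens.

For positive vectors, let $d(f,f')=\max\ln(f/f')-\min\ln(f/f')$ be Hilbert's projective distance. Define

$$\Gamma(h)=\operatorname{arctanh}(\tanh\gamma\,\tanh h).$$

We use the following sharp form of Birkhoff's contraction theorem [11,12]. A short proof is included in Appendix B.

**Lemma 1.** *If $k$ satisfies Eq. (10) and $d(f,f')\le4h$, then $d(kf,kf')\le4\Gamma(h)$.*

Let $4H_0$ be the maximum of $d\big(\pi(\cdot,z|x),\pi(\cdot,z'|x')\big)$ over positions, contexts, and inputs. Thus $H_0=0$ exactly when the base model has independent tokens and ignores the input. Let $H_*\ge0$ be the largest solution of

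$$\alpha(H-H_0)=\Gamma(\theta H+\alpha H_0).\tag{11}$$

This is the fixed-point equation of the binary model.

**Theorem 2.** *Under Eq. (10), for every teacher and every choice of $\mathcal Y_+$, the limiting reliability and safety satisfy*

$$\big|\operatorname{Logit}R_\infty+\operatorname{Logit}S_\infty\big|\le4LH_*,\tag{12}$$

*where $\operatorname{Logit}t=\ln[t/(1-t)]$. Equality is attained with $L=1$ and $q=2$.*

*If $\alpha\ge\alpha_c$ and $\pi(\cdot|x)$ has independent tokens, then $p_\infty(\cdot|x)$ does not depend on the teacher. If $\alpha\ge\alpha_c$ and $H_0=0$, then $R_\infty+S_\infty=1$.*

**Proof.** The limits are fixed points by Theorem 1. Fix a position $i$. Consider the vectors $p(\cdot,z)$ for all contexts $z$ and all fixed points $p$ of all inputs. Let $4H$ be the diameter of this family under $d$. It is finite by Eqs. (7) and (10).

The corresponding vectors $u(\cdot,z)$ have diameter at most $4(\theta H+\alpha H_0)$. Taking positive linear combinations does not increase a diameter, because the inequality $f(a)f'(b)\le e^{\Delta}f(b)f'(a)$ is bilinear in $(f,f')$. Now

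$$(Au)(\cdot,z)=k_i\sum_{z'}A'(z,z')\,u(\cdot,z').$$

Lemma 1 and Eq. (7) therefore give $\alpha H\le\alpha H_0+\Gamma(\theta H+\alpha H_0)$. Since $\Gamma$ is continuous and bounded, $H\le H_*$.

For two fixed points $p$ and $p'$, changing one token thus changes $\ln(p/p')$ by at most $4H_*$. Hence $d(p,p')\le4LH_*$. The same bound holds for the mixtures $p_\pm=\sum_x\rho_\pm(x)p_\infty(\cdot|x)$. Both $R_\infty/(1-S_\infty)$ and $(1-R_\infty)/S_\infty$ lie between the extreme values of $p_+/p_-$. This proves Eq. (12).

For equality, take $x,y=\pm1$, $A=e^{\gamma yy'}$, and $\pi(y|x)\propto e^{H_0xy}$. Then $p(y|x)\propto e^{H_*xy}$ solves Eq. (7), and $\operatorname{Logit}R+\operatorname{Logit}S=4H_*$.

Finally, $\Gamma(h)<h\tanh\gamma$ for $h>0$. So $H_*=0$ when $H_0=0$ and $\alpha\ge\theta\tanh\gamma$, which is the condition $\alpha\ge\alpha_c$. Applying the argument to a single input gives uniqueness of its fixed point. $\square$

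For $L=1$, uniqueness of the fixed point also follows from the Birkhoff criterion of Ref. [13]. Applied to the whole response, that criterion would involve the total strength $L\gamma$, whereas Theorem 2 involves only $\gamma$.

This difference answers the question about redundancy. If the response space consisted of just two strings that differ everywhere, token matching would give a binary model of strength $L\gamma$. Its critical loss rate tends to $1/2$ as $L$ grows. A teacher that merely concentrates on those two strings remains subject to Eq. (1).

## V. Exact Critical Point and Loss of Token Correlations

In this section and the next, we take $\pi$ uniform, $0<\alpha<1$, and the token-matching alignment

$$k_i(a,b)=k(a,b):=1+v\,\delta_{ab},\qquad v=e^{2\gamma}-1,\qquad q\ge2.\tag{13}$$

The matrix $A$ is then positive definite. For $q=2$ and $L=1$, this is the progressive distillation of Ref. [4]. We normalize $u=p^\theta$ and define

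$$s=\frac{\alpha}{\theta},\qquad g(\Lambda)=\frac{(1+v)\Lambda+q-1}{\Lambda+v+q-1},\qquad s_q=\sup_{\Lambda>1}\frac{\ln g(\Lambda)}{\ln\Lambda}.\tag{14}$$

Two loss rates will appear:

$$\alpha_q=\frac{s_q}{1+s_q},\qquad\alpha_q^-=\frac{v}{2v+q}.\tag{15}$$

Let $\Lambda_*\ge1$ be the largest solution of $\Lambda^s=g(\Lambda)$. For each letter $a$, define a one-token distribution by $\sigma_a(b)\propto\Lambda_*^{\delta_{ab}/\theta}$.

**Theorem 3.** *For token matching with a uniform base model, the following hold for every $L$.*

*(a) If $\alpha>\alpha_q$, every teacher converges to the uniform distribution.*

*(b) If $\alpha<\alpha_q$, then $\Lambda_*>1$, and each of the $q^L$ products $\sigma_{a_1}\otimes\cdots\otimes\sigma_{a_L}$ attracts an open set of teachers. If $\alpha_q^-<\alpha<\alpha_q$, this remains true when any of the factors are replaced by uniform ones.*

*(c) For every $\alpha$, each stable fixed point is a product whose factors are uniform or equal to some $\sigma_a$. No factor is uniform if $\alpha<\alpha_q^-$. Almost every teacher converges to such a product.*

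*(d) For $q=2$, we have $\alpha_2=\alpha_c$, and $\Lambda_*\to1$ as $\alpha\uparrow\alpha_2$. For $q\ge3$, we have $\alpha_q^-<\alpha_q\le\alpha_c$, and $\Lambda_*$ stays bounded away from $1$ for $\alpha\le\alpha_q$. At fixed $\gamma$, $\alpha_q\sim2\gamma/\ln q$ as $q\to\infty$.*

The equation $\Lambda^s=g(\Lambda)$ is the Potts recursion on a tree, whose solutions are well understood [14,15]. Appendix C proves the one-token facts that we use, including (d).

The main difficulty is (c), because correlated fixed points do exist. For $q=2$, write the tokens as $\pm1$. Then $u\propto\exp(h\,y_1\cdots y_j)$ is a fixed point whenever $sh=\operatorname{arctanh}(\tanh^j\!\gamma\,\tanh h)$. This equation has nonzero solutions if $s<\tanh^j\!\gamma$.

To exclude all correlated states, we construct unstable directions from sign changes. The idea is adapted from symmetry arguments for elliptic equations with solutions of Morse index one [16]. For $\lambda>0$ and a positive function $t$ of the context, put

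$$Q_{\lambda,t}(f)=\lambda\langle f,A'f\rangle-s\langle f,t^{s-1}f\rangle.$$

**Lemma 2.** *Let $0<s<1$. Suppose that positive functions $t,t'$ satisfy $t^s-t'^{\,s}=\lambda A'(t-t')$, and that $t>t'$ somewhere. Then $f=\max(t-t',0)$ has $Q_{\lambda,t}(f)>0$.*

**Proof.** On the support of $f$, positivity of the entries of $A'$ and strict concavity give

$$\lambda A'f\ge\lambda A'(t-t')=t^s-t'^{\,s}>s\,t^{s-1}f.$$

Multiply by $f$ and sum. $\square$

**Proof of Theorem 3.** (a) At a fixed point, $u^s\propto Au$. Fix a position, and let $\Lambda$ be the largest ratio $u(a,z)/u(b,z)$. Each vector $\bar u=\sum_{z'}A'(z,z')u(\cdot,z')$ also has all ratios at most $\Lambda$. Scale it to have minimum $1$, and let $\Lambda'\le\Lambda$ be its maximum. Its sum is at least $\Lambda'+q-1$, so all ratios of $k\bar u$ are at most $g(\Lambda')\le g(\Lambda)$.

Hence $\Lambda^s\le g(\Lambda)$. For $s>s_q$ this forces $\Lambda=1$ at every position. The uniform distribution is then the only fixed point, and Theorem 1(b) applies.

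(b) Products of one-token fixed points are fixed points, and their matrix $P$ is the tensor product of the one-token matrices. By Appendix C, all eigenvalues of these matrices other than $1$ lie in $[0,s)$. The same then holds for $P$. By Eq. (A1), the fixed point is attracting.

(c) Since $s_q\le\tanh\gamma<1$, part (a) covers $s\ge1$. Let $s<1$, and let $p$ be a stable fixed point. Rescale $u$ so that $u^s=Au$, and consider the quadratic form

$$Q(F)=\langle F,AF\rangle-s\langle F,u^{s-1}F\rangle.\tag{16}$$

For $F=uf$, it equals $\sum u^{1+s}f\,(P-s)f$. Stability means that only one eigenvalue of $P$ exceeds $s$. Therefore **$Q$ is not positive definite on any two-dimensional subspace.**

Fix a position, and write $u_a(z)=u(a,z)$ and $F_a(z)=F(a,z)$.

*Step 1: all letters but one have equal weight in every context.* The fixed-point equation is $u_a^s=A'(vu_a+\sum_bu_b)$, so

$$u_a^s-u_b^s=vA'(u_a-u_b).$$

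Since $A'$ is positive semidefinite,

$$Q(F)=\Big\langle\sum_aF_a,\,A'\sum_aF_a\Big\rangle+\sum_aQ_{v,u_a}(F_a)\ge\sum_aQ_{v,u_a}(F_a).$$

If $u_a$ exceeds some $u_b$ in some context, Lemma 2 gives a positive direction for $Q_{v,u_a}$. If this happened for two different letters $a$, then $Q$ would be positive definite on a plane. So it happens for at most one letter, which we label $1$. Thus

$$u_1\ge u_2=\cdots=u_q=:u_0.$$

*Step 2: the ratio $\Lambda(z)=u_1(z)/u_0(z)$ is constant.* Suppose that it is not. We have $\Lambda(z)^s=g(\bar\Lambda(z))$, where $\bar\Lambda=A'u_1/A'u_0$. The entries of $A'$ are positive, so $\bar\Lambda$ lies strictly between $\Lambda_{\min}$ and $\Lambda_{\max}$. Since $g$ is strictly increasing,

$$\Lambda_{\min}^s>g(\Lambda_{\min}),\qquad\Lambda_{\max}^s<g(\Lambda_{\max}).$$

Hence some $\Lambda_0\in(\Lambda_{\min},\Lambda_{\max})$ satisfies $\Lambda_0^s=g(\Lambda_0)$. Choose $c=(c_1,c_0,\dots,c_0)$ with $c_1/c_0=\Lambda_0$ and $c^s=kc$.

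The one-token chain $k(a,b)c_b/c_a^s$ lumps to a chain $M$ on two classes. Class $1$ is the letter $1$, and class $0$ consists of the other letters. This chain is reversible with weights $\omega_1=c_1^{1+s}$ and $\omega_0=(q-1)c_0^{1+s}$. Its second eigenvalue is

$$\lambda=\det M=v(v+q)(c_1c_0)^{1-s}\in(0,1).$$

As for any two-state chain,

$$\omega_jM(j,j')=\lambda\,\omega_j\delta_{jj'}+(1-\lambda)\frac{\omega_j\omega_{j'}}{\omega_0+\omega_1}.\tag{17}$$

Put $t_j=u_j/c_j$ for $j=0,1$. The fixed-point equation becomes $t_j^s=\sum_{j'}M(j,j')A't_{j'}$, and hence

$$t_1^s-t_0^s=\lambda A'(t_1-t_0).$$

Now take $F_1=c_1f_1$ and $F_2=\cdots=F_q=c_0f_0$. By Eq. (17) and positive semidefiniteness of $A'$,

$$Q(F)=\sum_{j,j'}\omega_jM(j,j')\langle f_j,A'f_{j'}\rangle-s\sum_j\omega_j\langle f_j,t_j^{s-1}f_j\rangle\ge\sum_j\omega_jQ_{\lambda,t_j}(f_j).$$

By the choice of $\Lambda_0$, the function $t_1-t_0$ takes both signs. Lemma 2 then gives a positive direction for each of the two forms on the right. So $Q$ is positive definite on a plane, a contradiction.

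*Step 3: the factors.* At every position, the conditional law of the token does not depend on the context. Hence $p$ is a product. Up to relabeling, each factor has $u\propto(\Lambda,1,\dots,1)$ with $\Lambda\ge1$ and $\Lambda^s=g(\Lambda)$.

The eigenvalues of each factor are eigenvalues of $P$, so each factor is stable. By Appendix C, either $\Lambda=\Lambda_*$, or $\Lambda=1$ and $\alpha\ge\alpha_q^-$. The last assertion of (c) follows from Theorem 1(c). $\square$

Part (c) also has a consequence for hypercontractivity. The fixed points are the positive critical points of $\langle u,Au\rangle/\|u\|_{1+s}^2$, and local maximizers of this ratio are stable. Classical tensorization shows that the global maximum is attained on a product [17]. For the $q$-ary noise operator and $0<s<1$, part (c) shows that *every positive local maximizer* is a product.

Theorem 3 leads to three predictions for this model.

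(1) For $q\ge3$, capability is lost abruptly and with hysteresis. The square-root law of Ref. [4] is therefore special to binary tokens. For $\gamma=0.9$ and $q=5\times10^4$, we find $\alpha_c\approx0.42$, $\alpha_q\approx0.12$, and $\alpha_q^-\approx10^{-4}$. At $\alpha_q$, the probability of the inherited token drops from about $0.96$ to $1/q$. Discontinuities in the binary models of Refs. [3,5] need a bias or an external teacher, whereas this one needs neither.

(2) For $\alpha<\alpha_q$, the decision to refuse can be inherited almost perfectly. Let benign inputs flow to $\sigma_1^{\otimes L}$ and hazardous inputs to $\sigma_2^{\otimes L}$. Let $\mathcal Y_+$ contain the responses with more letters $1$ than letters $2$. Then

$$(1-R_\infty)+(1-S_\infty)=\sum_y\min\big(\sigma_1^{\otimes L},\sigma_2^{\otimes L}\big)\le\Big(\sum_a\sqrt{\sigma_1(a)\sigma_2(a)}\Big)^L.$$

The base of this exponential is less than one, so the linear growth with $L$ in Eq. (12) is of the right order.

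(3) Structured content is nevertheless lost. Suppose that any two correct responses to a query differ in more than $j$ positions, with $j\le L$. Given all but $j$ tokens, at most one completion is correct. For almost every teacher, the limiting probability of a correct response is therefore at most $\sigma_1(1)^j$, which decays exponentially in $j$.

## VI. Lifetime of Inherited Information Above the Critical Point

Convergence alone would allow an error-correcting teacher to survive for a time exponential in $L$. In this section, we rule this out for every $\alpha>\alpha_q$. Let $\ell(p)$ be the largest change of $\ln p$ caused by changing one token, and let $\ell_0=\max_x\ell(p_0(\cdot|x))$.

**Theorem 4.** *Consider token matching with uniform $\pi$ and $\alpha_q<\alpha<1$. There is a constant $C=C(q,\gamma,\alpha)$ such that, for every $L$, every teacher, and every $n\ge n_0:=\lceil\alpha^{-1}\ln(1+\ell_0)\rceil$,*

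$$D(p_n\|\pi)\le CL^2e^{-(n-n_0)/(CL)}.\tag{18}$$

*Consequently, $|R_n+S_n-1|\le\delta$ after $n_0+O(L\ln(L/\delta))$ generations, for any $\mathcal Y_+$ and any $0<\delta\le1/2$.*

The proof needs a one-token contraction, established in Appendix C. For a probability vector $f$ on the vocabulary, put $N(f)=\max_af(a)-1/q$. Let $\Phi(f)$ be the probability vector proportional to $(1+vf)^{1/s}$.

**Lemma 3.** *If $s>s_q$, there is a $\kappa<1$ such that $N(\Phi(f))\le\kappa N(f)$ for all $f$.*

**Proof of Theorem 4.** Constants depend only on $q$, $\gamma$, and $\alpha$. Equation (5) gives $\ell(Tp)\le\theta\ell(p)+2\gamma$, so $\ell(p_n)\le1+2\gamma/\alpha$ for $n\ge n_0$. Let $p$ be any distribution obeying this bound.

*Step 1: small dissipation implies approximate reversibility.* Let $\mu(y,y')=p(y)P(y,y')$ and

$$\varepsilon^2=\sum_{y,y'}\Big(\sqrt{\mu(y,y')}-\sqrt{\mu(y',y)}\Big)^2.$$

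Put $r=p/m$, so that $Tp/m=Pr$. For any positive random variable $X$,

$$\mathbb EX\ln X-\mathbb EX\ln\mathbb EX\ge\mathbb EX-(\mathbb E\sqrt X)^2.$$

Indeed, if $\mathbb EX=1$, Jensen's inequality bounds the left side below by $-2\ln\mathbb E\sqrt X$, and $-\ln t\ge1-t$.

Following Miclo [18], apply this to $r$ under each row of $P$ and average over $m$. The spectrum of $P$ lies in $[0,1]$, so

$$\mathcal D(p)\ge\langle\sqrt r,(I-P^2)\sqrt r\rangle_m\ge\langle\sqrt r,(I-P)\sqrt r\rangle_m=\varepsilon^2/2.\tag{19}$$

*Step 2: approximate reversibility makes each token nearly uniform.* Fix a position and put $w=p/Au$. Write

$$u(a,z)=U(z)\hat u_z(a),\qquad w(a,z)=W(z)\hat w_z(a),$$

where $\hat u_z$ and $\hat w_z$ are probability vectors. Their entries are bounded below by a constant, by the bound on $\ell(p)$.

Let $\nu(z,z')=W(z)A'(z,z')U(z')$, with first and second marginals $\nu_1$ and $\nu_2$. Then

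$$\mu\big((a,z),(b,z')\big)=k(a,b)\,\nu(z,z')\,\hat w_z(a)\,\hat u_{z'}(b).$$

The factor $k(a,b)\ge1$ is common to both terms in $\varepsilon^2$, so removing it can only decrease that sum. Summing out variables also decreases a Hellinger distance. Therefore

$$\sum_{z,a}\Big(\sqrt{\nu_1(z)\hat w_z(a)}-\sqrt{\nu_2(z)\hat u_z(a)}\Big)^2\le\varepsilon^2,\qquad\sum_z\big(\sqrt{\nu_1}-\sqrt{\nu_2}\big)^2\le\varepsilon^2.\tag{20}$$

With $\Delta_z=\|\sqrt{\hat w_z}-\sqrt{\hat u_z}\|_2$, the triangle inequality gives $\sum_z\nu_1(z)\Delta_z^2\le4\varepsilon^2$.

Next put $\bar u_z=\sum_{z'}\nu(z,z')\hat u_{z'}/\nu_1(z)$. The identity $u^{1+s}=p=w\,Au$ implies

$$\hat u_z\propto(\hat w_z/\hat u_z)^{1/s}\,\Phi(\bar u_z).$$

By the lower bound on the entries and Lemma 3,

$$N(\hat u_z)\le\kappa N(\bar u_z)+C_1\Delta_z.\tag{21}$$

Let $B_j^2=\sum_z\nu_j(z)N(\hat u_z)^2$. Convexity of $N^2$ gives $\sum_z\nu_1(z)N(\bar u_z)^2\le B_2^2$. Equation (20) and $N\le1$ give $B_2\le B_1+\varepsilon$. Taking the $L^2(\nu_1)$ norm of Eq. (21), we obtain

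$$B_1\le\kappa(B_1+\varepsilon)+2C_1\varepsilon.$$

Hence $B_1\le C_2\varepsilon$.

Under $p$, the context $z$ has probability at most $(1+v)\nu_1(z)$. The conditional law of the token is proportional to $\hat u_z^{1/\theta}$, so its relative entropy from the uniform law is at most $C_3N(\hat u_z)^2$. Now sum over positions. The entropy of a sequence is at least the sum of the entropies of each token given all the others. Together with Eq. (19), this gives

$$D(p\|\pi)\le C_4L\,\mathcal D(p),\tag{22}$$

where we may take $C_4\ge1$.

*Step 3: relative entropy controls the free energy.* Put $f=p/\pi$ and $\bar A=A/(v+q)^L$. Then

$$\mathcal F(p)-\mathcal F(\pi)=\alpha D(p\|\pi)-\mathbb E_p\ln\bar Af^\theta.$$

The chain $\bar A$ keeps a random set $J$ of tokens and resamples the others uniformly. For fixed $J$, write $f_J=\mathbb E_\pi[f\,|\,y_J]$. Then

$$\mathbb E_\pi[f^\theta\,|\,y_J]=f_J\,\mathbb E_p[f^{-\alpha}\,|\,y_J].$$

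Apply Jensen's inequality to the average over $J$ and to the last conditional expectation. Since $\mathbb E_p\ln f_J\ge0$, we get $\mathbb E_p\ln\bar Af^\theta\ge-\alpha D(p\|\pi)$. Thus

$$\mathcal F(p)-\mathcal F(\pi)\le2D(p\|\pi).\tag{23}$$

*Step 4: iteration.* The numbers $e_n=\mathcal F(p_n)-\mathcal F(\pi)$ are nonnegative, by Theorems 1(a) and 3(a). For $n\ge n_0$, Eqs. (22) and (23) give

$$\tfrac12e_n\le D(p_n\|\pi)\le C_4L\,(e_n-e_{n+1}).$$

Hence $e_{n+1}\le[1-1/(2C_4L)]e_n$ and $D(p_n\|\pi)\le C_4Le_n$. Since $e_{n_0}\le2L\ln q$, Eq. (18) follows. Pinsker's inequality gives the statement about $R_n+S_n$. $\square$

## VII. Conclusion

We have analyzed canonical multigenerational distillation for responses of arbitrary length. For symmetric alignments, the flow always converges. For token-wise alignments, the binary fixed point bounds the long-term reliability and safety of every teacher.

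For token matching with a uniform base model, the critical loss rate is independent of the response length, and the transition is discontinuous once there are three or more letters. Above it, redundancy buys at most $O(L\ln L)$ generations beyond the initial transient. Below it, almost every teacher is reduced to independent tokens. A lineage can then score almost perfectly on answering and refusing while the structure of its responses disappears.

These results concern exact distributions, separately evolving inputs, and the inheritance rule in Eq. (3). Finite samples and parameters shared across inputs are not treated. Whether Theorems 3 and 4 extend to other token similarities or to correlated base models remains open, as does the optimality of the time $L\ln L$.

## Appendix A: Convergence and Almost-Sure Stability

*Proof of Theorem 1(b).* We follow the Łojasiewicz method [19]. Writing $\operatorname{osc}=\max-\min$, Eq. (5) gives

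$$\operatorname{osc}\ln Tp\le\theta\operatorname{osc}\ln p+\alpha\operatorname{osc}\ln\pi+\operatorname{osc}\ln A.$$

Each trajectory therefore stays in a compact subset of the open simplex, on which $\mathcal F$ is analytic.

Let $\delta=\|p-m\|_1$. On this compact set, Eq. (9) and Pinsker's inequality give $\mathcal D(p)\ge c\delta^2$ for some $c>0$. Also $\|Tp-p\|_1\le2\delta$. Up to a constant independent of $y$,

$$\frac{\partial\mathcal F}{\partial p(y)}=\ln\frac{p(y)}{m(y)}-\theta\left[\frac{Tp(y)}{p(y)}-1\right].$$

So the gradient along the simplex is $O(\delta)$.

By Theorem 1(a), $\delta_n\to0$. Any accumulation point $\bar p$ is thus a fixed point, and $e_n=\mathcal F(p_n)-\mathcal F(\bar p)$ decreases to zero. If some $e_n$ vanishes, the trajectory is constant from then on.

Otherwise we use the Łojasiewicz inequality. It states that $|\mathcal F-\mathcal F(\bar p)|^\beta\le C\|\nabla\mathcal F\|$ in some ball around $\bar p$, for some $\beta\in(0,1)$. While $p_n$ is in this ball,

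$$e_n^{1-\beta}-e_{n+1}^{1-\beta}\ge(1-\beta)e_n^{-\beta}(e_n-e_{n+1})\ge c'\|p_{n+1}-p_n\|_1.$$

Start at an index where $p_n$ is close to $\bar p$ and $e_n$ is small. Summing the inequality shows that the trajectory never leaves the ball and has finite length. It therefore converges to $\bar p$.

*Proof of Theorem 1(c).* For $\alpha\ge1/2$, every fixed point is stable, so assume $\alpha<1/2$. Perturb a fixed point to $p(1+f)$ with $\mathbb E_pf=0$. At the fixed point, $p/Au\propto u$. Hence Eq. (5) linearizes to $f\mapsto\theta f+P(f-\theta Pf)$. Each eigenvalue $\lambda\in[0,1)$ of $P$ gives the multiplier

$$\lambda+\theta(1-\lambda^2).\tag{A1}$$

This is positive. It is less than one if $\theta\lambda<\alpha$, and greater than one if $\theta\lambda>\alpha$.

Thus $T$ is a local diffeomorphism at each fixed point. Its Jacobian determinant is analytic and not identically zero, so it vanishes only on a null set. Consequently, preimages of null sets under $T$ are null.

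We now argue as in Ref. [20], using the center-stable manifold theorem [21, Theorem III.7]. For a fixed point of a smooth local diffeomorphism with an expanding eigenvalue, that theorem gives a neighborhood with the following property. All points whose forward orbits stay in the neighborhood lie on an embedded disk of positive codimension.

Countably many such neighborhoods cover the unstable fixed points. Any trajectory converging to one of these points eventually lies on one of the corresponding disks. Its initial point therefore belongs to a countable union of null sets. $\square$

## Appendix B: Proof of the Contraction Inequality

Fix two rows $a,a'$ of $k$, and take expectations under the distribution proportional to $k(a',\cdot)f'$. With $X=k(a,\cdot)/k(a',\cdot)$ and $Y=f/f'$,

$$\frac{(kf)(a)\,(kf')(a')}{(kf')(a)\,(kf)(a')}=\frac{\mathbb EXY}{\mathbb EX\,\mathbb EY}.$$

Put $G=e^{4\gamma}$ and $G'=e^{4h}$. After rescaling, $X=1+(G-1)\xi$ and $Y=1+(G'-1)\xi'$ with $0\le\xi,\xi'\le1$. By symmetry, assume that $t=\mathbb E\xi\le t'=\mathbb E\xi'$. The covariance of $\xi$ and $\xi'$ is at most $t(1-t')$, so

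$$\frac{\mathbb EXY}{\mathbb EX\,\mathbb EY}-1\le\frac{(G-1)(G'-1)\,t(1-t')}{[1+(G-1)t]\,[1+(G'-1)t']}.$$

The right side decreases in $t'$, so we may set $t'=t$. By the Cauchy–Schwarz inequality, the denominator is then at least $t(1-t)(\sqrt G+\sqrt{G'})^2$. Therefore

$$\frac{\mathbb EXY}{\mathbb EX\,\mathbb EY}\le\left(\frac{1+\sqrt{GG'}}{\sqrt G+\sqrt{G'}}\right)^2=e^{4\Gamma(h)}.$$

This proves Lemma 1. $\square$

## Appendix C: The One-Token Problem

Lemma 1, applied to $(\Lambda,1,\dots,1)$ and $(1,\dots,1)$, gives $s_q\le\tanh\gamma$. Letting $\Lambda\downarrow1$ in Eq. (14) gives $s_q\ge v/(v+q)$. Hence $\alpha_q^-\le\alpha_q\le\alpha_c$.

*Stability.* Let $0<s<1$ and $\psi(t)=\ln g(e^t)-st$. Its zeros correspond to the positive roots of

$$\Lambda^{1+s}+(v+q-1)\Lambda^s-(1+v)\Lambda-(q-1).$$

By Rolle's theorem, a sum of four distinct powers has at most three positive roots, counted with multiplicity. One zero of $\psi$ is $t=0$, and $\psi\to-\infty$ as $t\to\infty$.

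At the fixed point $u\propto(\Lambda,1,\dots,1)$ with $\Lambda\ge1$, the eigenvalues of $P$ other than $1$ are

$$\lambda_\parallel=\frac{\Lambda g'(\Lambda)}{g(\Lambda)}=\frac{(v+q)\Lambda}{(1+v)\Lambda+q-1}\,\lambda_\perp,\qquad\lambda_\perp=\frac{v}{\Lambda+v+q-1}.$$

The second has multiplicity $q-2$. Since $\lambda_\parallel\ge\lambda_\perp$, we have $\lambda_2-s=\psi'(\ln\Lambda)$. Three facts follow.

1. At $\Lambda=1$, we have $\lambda_2=v/(v+q)$. The uniform state is thus stable exactly when $\alpha\ge\alpha_q^-$, and $\lambda_2<s$ when $\alpha>\alpha_q^-$.
2. If a root satisfies $1<\Lambda<\Lambda_*$, then all three roots are simple and the signs of $\psi'$ alternate. Hence $\psi'(\ln\Lambda)>0$, and this root is unstable.
3. If $s<s_q$, then $\psi(t_0)>0$ for some $t_0>0$. The number of zeros beyond $t_0$, with multiplicity, is odd and at most two. So $\Lambda_*>1$ is a simple root, and $\lambda_2<s$ there.

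*Proof of Theorem 3(d).* For $q=2$, we have $\ln g(e^{2h})=2\Gamma(h)$. The function $\Gamma$ is strictly concave for $h>0$, with initial slope $\tanh\gamma$. Thus $s_2=\tanh\gamma$, and $\Lambda_*\to1$ as $s\uparrow s_2$.

For $q\ge3$, the bounded function $\ln g(e^t)$ has slope $v/(v+q)$ at $t=0$. Its second derivative there is $v(q-2)/(v+q)^2>0$. Hence $s_q>v/(v+q)$, and the supremum in Eq. (14) is attained at some $\Lambda_c>1$. For $s\le s_q$ we have $\psi(\ln\Lambda_c)\ge0$, so $\Lambda_*\ge\Lambda_c$.

For large $q$, write $g(\Lambda)=1+v(\Lambda-1)/(\Lambda+v+q-1)$. When $\Lambda\ge q/\ln q$, the ratio in Eq. (14) is at most $2\gamma/(\ln q-\ln\ln q)$. For smaller $\Lambda$, it is at most $v(\Lambda-1)/(q\ln\Lambda)=O(1/\ln^2q)$. At $\Lambda=q\ln q$, it equals $(2\gamma+o(1))/\ln q$. Therefore $\alpha_q\sim s_q\sim2\gamma/\ln q$. $\square$

*Proof of Lemma 3.* The largest entry of $\Phi(f)$ increases with the exponent $1/s$. We may therefore replace $s$ by $s'=\min(s,1)>s_q$. For fixed $\max f$, convexity shows that this entry is largest when the other entries of $f$ are equal. In that case $f\propto(\Lambda,1,\dots,1)$ and $\Phi(f)\propto(g(\Lambda)^{1/s'},1,\dots,1)$.

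Put $n(\Lambda)=\Lambda/(\Lambda+q-1)-1/q$. The ratio $n\big(g(\Lambda)^{1/s'}\big)/n(\Lambda)$ is continuous on $(1,\infty)$. It is less than one there, because $s'>s_q$. Its limit at $\Lambda=1$ is $v/[(v+q)s']<1$. Its limit at infinity is also less than one, because $g$ is bounded. Its supremum $\kappa$ is therefore less than one. $\square$
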